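# Subset Selection From Arbitrary Biased Rankings: The Optimal Exponent for SNTV and a Phase Transition for Minorities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well reserved seats can be filled from biased rankings when there is no generative model of the voters. We assume only that group membership is independent of the latent rankings and that bias preserves the order within each group. For $k$ seats, $m$ candidates, $n$ voters and a group of share $p$, the best fraction of the optimal latent SNTV score that any rule can guarantee is

$$\left(\frac{k}{\min(m,n)}\right)^{\alpha(p)},\qquad \alpha(p)=\begin{cases}1/3,& p\ge 1/2,\\ (2-3p)/(4-5p),& p\le 1/2,\end{cases}$$

up to polylogarithmic factors. The same exponent holds for every score function that rewards a fixed number of top positions. The optimal rule uses a sieve that removes the effect of candidates whose positions it cannot see. For approval scores of polylogarithmic depth, the exponent can worsen to $1/2$ for every $p$.

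## 1 Introduction

Committees and shortlists are often chosen by aggregating rankings with a multiwinner score function. The simplest one, SNTV, scores a committee by the share of voters whose favorite it contains. When the rankings are biased against a group, the observed score can be far from the latent one.

Kleinberg and Raghavan [KR18] showed, for numerical evaluations, that reserving places for the group can raise latent quality. Boehmer, Celis, Huang, Mehrotra and Vishnoi [BCH+23] extended this idea to rankings. In their utility-based model, they find that such representational constraints need polynomially many voters for Borda and exponentially many for SNTV.

Their guarantees assume independent voters drawn from a well-behaved distribution. Their impossibility result concerns one rule, which maximizes the observed score under the constraint. The usual case for reserved seats, however, rests on two simpler premises: membership is independent of merit, and evaluators compare members of the same group correctly. Both occur in [BCH+23], the first in its simulations and the second in its utility-based bias. We ask: *how much latent score can any rule secure from these two premises alone?*

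Holding a separate election in each group can fail completely. Suppose that all voters have different favorites, followed by a common list of other candidates. In each group, the first member of the common list will typically win by a wide margin, although it is nobody's favorite.

**Our Contributions.** We answer the question, up to polylogarithmic factors, for SNTV and all other score functions of fixed depth. Theorem 4.1 gives an efficient rule with exponent $\alpha(p)$, improving on the exponent $1/2$ of standard lotteries. Theorem 6.1 shows that no rule does better. Three consequences follow.

- The loss for SNTV is polynomial in $m/k$, however many voters are added. Borda, in the same model, loses only a vanishing fraction (Remark 4.3).
- All majorities have the same exponent. Every minority has a strictly worse one, even though its own rankings are observed without error.
- Reading further down the rankings can make debiasing harder. At a polylogarithmic depth the optimal exponent is $1/2$ (Theorem 6.2).

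## 2 Other Related Work

Selection with unreliable comparisons across groups has been studied for secretary problems [CCDN21, SG24, BCSP24]. Those works have a single underlying ranking, so aggregation does not arise.

Bentert and Skowron [BS20] approximate scoring rules when each voter ranks a fresh random subset. Halpern, Hossain and Tucker-Foltz [HHT24] show that the rankings of proper subsets do not determine the plurality winner. Here one random partition is shared by all voters, and we determine the optimal approximation ratio.

Our closest technical predecessor is lossy population recovery [DRWY12, MS13]. Polyanskiy, Suresh and Wu [PSW17] found its optimal rate, including a transition at erasure probability $1/2$; see also [DOS17]. Our hard pair of distributions follows their complex-analytic method. Their estimator needs independent erasures in each sample, whereas a candidate outside our group is erased from every ballot at once. Klusowski and Wu [KW20] handle such shared erasures when counting components of sampled chordal graphs, with bounds that deteriorate with the maximum degree.

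Our sieve allows arbitrary overlap between ballots and still matches the lower bound that comes from independent erasures. It combines randomly truncated inclusion–exclusion [OSW16] with element-dependent truncation levels, in the spirit of Brun's sieve [FI10].

## 3 Models of Scores, Bias, and Reserved Seats

Let $C$ be a set of $m$ candidates. Each of $n$ voters has an arbitrary latent ranking $\succ_v$, in which $c$ has position $\mathrm{pos}_v(c)$. For $1\le k\le\min(m,n)$, put

$$M=\min(m,n),\qquad x=M/k,\qquad L=\lceil\ln x\rceil+2.$$

**Definition 3.1 (Depth).** A score function has *depth* $t\le m$ if

$$F(S)=\frac1n\sum_v\varphi\big(\{\mathrm{pos}_v(c):c\in S\}\cap[t]\big),$$

where $\varphi$ is monotone, $\varphi(\emptyset)=0$, and $\varphi$ is positive on nonempty sets.

SNTV has depth 1. Other examples are truncated Borda scores, and the Chamberlin–Courant and PAV scores of top-$t$ ballots.

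Let $A_v$ be the top $t$ candidates of $v$, and let $s_c$ be the share of voters with $c\in A_v$. The *$t$-approval* score of $S$ is $\sum_{c\in S}s_c$. For fixed $t$ and $\varphi$, the value $\varphi(J)$ is within constant factors of $|J|$. **All proofs may therefore take $F$ to be $t$-approval.**

**Definition 3.2 (Groups and bias).** After the latent profile is fixed, each candidate independently joins one of the groups $G_1,\dots,G_g$, with fixed, known probabilities $p_1,\dots,p_g\in(0,1)$. A *bias* sees the profile and the groups. It replaces each ranking by any ranking that has the same restriction to every group.

This includes the utility-based bias of [BCH+23], which multiplies the utilities of one group by a positive factor. It excludes their swapping-based bias, which can reorder a group.

**Definition 3.3 (Reserved seats).** A block of $k$ seats is open to a given nonempty set of *eligible* groups, and $p$ denotes the largest share among them. A *rule* sees the groups and the biased rankings, and outputs a possibly random set $S$ of at most $k$ eligible candidates.

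An unconstrained committee is a block open to everyone. A representational constraint creates a block open to one group.

**Problem 1.** Let $\mathrm{OPT}=\max_{|S|\le k}F(S)$. Determine the largest number $\mathrm{Rec}$ such that some rule has $\mathbb E F(S)\ge\mathrm{Rec}\cdot\mathrm{OPT}$ for every latent profile and every bias.

The expectation is over the groups and the rule. Comparing instead with the expected score of the best eligible set changes only constants, since each candidate is eligible with probability at least $p$.

We write $a\lesssim b$ if $a\le\kappa L^\kappa b$ for a constant $\kappa$. Constants may depend on the shares and, when the depth is fixed, on $t$ and $\varphi$.

## 4 Algorithmic Results for Problem 1

Define

$$r=\max\Big(1,\frac{1-p}{p}\Big),\qquad \alpha(p)=\frac{2r-1}{4r-1}.$$

This agrees with the formula in the abstract.

### 4.1 Main Theorem

**Theorem 4.1 (Algorithmic result).** For every score function of fixed depth, $\mathrm{Rec}\gtrsim x^{-\alpha(p)}$. The rule reads only the rankings of one group and uses polynomially many real arithmetic operations.

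By Theorem 6.1, the exponents in the following table are optimal.

| Seats | Exponent |
|---|---|
| Open to both of two groups, or reserved for a majority | $1/3$ |
| Reserved for a group of share $1/3$ | $3/7$ |
| Reserved for a group of share $1/10$ | $17/35$ |
| Open to $g$ groups of equal share | $(2g-3)/(4g-5)$ |

**Proof overview.** Consider SNTV and a group $G$ of share $p\le 1/2$. Let $T$ be the set that a voter ranks above $c$. We see $T\cap G$ and want to know whether $T$ is empty. The estimate $(-r)^{|T\cap G|}$ is unbiased, but it can be huge, and it is strongly correlated across voters whose sets overlap.

We give each candidate a weight that measures how often it appears near the top. We then estimate the *smallest weight in $T$*, taken to be 1 when $T$ is empty. This target admits a stable estimator. It overstates the score of $c$, but the total overstatement is large only if frequently appearing candidates hold many first places. In that case, sampling by frequency already does well.

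### 4.2 Two Points of Comparison

We use two elementary facts. First, $k$ independent draws hit an outcome of probability $y$ with probability at least $\frac12\min(1,ky)$. Second, if $y_1,\dots,y_j\ge0$ have sum $\sigma$ and $a>0$, then

$$\sum_i y_i\min(1,ay_i)\ge\frac\sigma4\min\Big(1,\frac{a\sigma}{j}\Big),\tag{1}$$

because the terms with $y_i\ge\sigma/(2j)$ carry at least half the sum. The $s_c$ sum to $t$, and at most $tM$ of them are nonzero. Hence

$$\mathrm{OPT}\ge\frac1x,\qquad \sum_c s_c\min(1,ks_c)\ge\frac1{4x}.\tag{2}$$

The following baseline adapts the lottery argument of Boutilier et al. [BCH+15].

**Proposition 4.2.** For $t$-approval with $t\lesssim1$, we have $\mathrm{Rec}\gtrsim x^{-1/2}$.

*Proof.* Fix an eligible group $G$. Repeat $k$ times: choose a uniform voter and a uniform $j\in[t]$, and select her $j$th member of $G$, if there is one. Each draw selects $c\in G$ with probability at least $s_c/t$. So the expected score is $\gtrsim\sum_c s_c\min(1,ks_c)$. By (1) and (2), this sum is at least $\frac14\max\{1/x,\ \mathrm{OPT}\min(1,\mathrm{OPT})\}\ge \mathrm{OPT}/(4\sqrt x)$. ∎

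**Remark 4.3 (Borda).** A routine argument handles Borda on open seats. The score of $c$ is $\sum_d P_{cd}$, where $P_{cd}$ is the share of voters who prefer $c$ to $d$. For $c\in G_i$, we observe $p_i^{-1}\sum_{d\in G_i}P_{cd}$. By Hoeffding's inequality, all these estimates have error $O(\sqrt{m\log m})$ with probability $1-1/m$. The average score is $(m-1)/2$, so taking the $k$ largest estimates recovers a fraction $1-O(\sqrt{\log m/m})$.

## 5 Proofs of the Algorithmic Results

### 5.1 Proof of Theorem 4.1

For a set $T$ of weighted candidates, let $w_j(T)$ be its $j$th smallest weight, or 1 if $|T|<j$. The following lemma is proved in Section 5.4.

**Lemma 5.1 (Sieve).** Let $0<q\le1/2$ and $\rho=(1-q)/q$. Consider candidates with weights $h_d\in\{e^{-1},\dots,e^{-L}\}$, listed by nonincreasing weight, and let $G$ contain each independently with probability $q$. For each fixed $j\ge1$ there is a function $Y_j(U)$, efficiently computable from the weights in $U$, with the following properties. For every set $T$, writing $b=(|T|+1)^{j-1}$:

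1. $\frac12w_j(T)\le\mathbb E\,Y_j(T\cap G)\le2b\,w_j(T)$.
2. If $0<\eta\le1$ and $P$ is a prefix of the list with all weights at least $\eta$, then
$$\big|\mathbb E[Y_j(T\cap G)\mid P\cap G]\big|\le b\,q^{1-j}(4L)^{\rho+1}\,\eta^{-\rho}\min(\eta,w_j(T)).$$

Let $G$ be an eligible group of share $p$. If $p>1/2$, discard members independently to reduce its share to $1/2$. This does not change $r$, so assume $p\le1/2$. Set

$$N=x^{\alpha(p)},\qquad \theta=\frac NM,\qquad q=\frac{p(1-1/L)}{1-p/L}.$$

Then $q\ge p/2$ and

$$N^3\ge x,\qquad (x/N^2)^{2r-1}=N,\qquad \rho=r+\frac r{L-1}.\tag{3}$$

**Algorithm 1.**

1. Make each member of $G$ a *marker* independently with probability $1/L$. Let $Q$ be the set of markers.
2. Let $V_c$ be the set of voters who rank fewer than $t$ markers above $c$, and let $\tau_c=|V_c|/n$.
3. Obtain $h_c$ by rounding $\min\{1,\ N^2k\max(\tau_c,1/M)\}$ up to the set $\{1,e^{-1},\dots,e^{-L}\}$.
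4. For $v\in V_c$, let $T_{vc}=\{d\succ_v c: d\notin Q,\ h_d<1\}$, and let $j_{vc}$ be $t$ minus the number of markers above $c$. Put
$$\hat s_c=\frac1n\sum_{v\in V_c}Y_{j_{vc}}(T_{vc}\cap G),\qquad Z_c=(\hat s_c-\theta)_+.$$
5. Toss a fair coin. Make $k$ independent draws from $G$, with probabilities proportional to $\tau_c$ (*lottery A*) or to $Z_c$ (*lottery B*). Output the candidates drawn. A lottery of total mass zero outputs nothing.

For the analysis, these quantities are defined from the latent rankings for every $c\in C$. For $c\in G$ they depend only on comparisons within $G$, so the rule can compute them under any bias.

The markers decouple the weights from the memberships. Given $Q$, all $\tau_c$, $h_c$ and $T_{vc}$ are fixed, and each non-marker lies in $G$ independently with probability $q$. Note that $\tau_c\ge s_c$, that $h_c\ge1/x$, and that the rounding in Step 3 costs a factor of at most $e$.

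**Discarding deep positions.** Let $D=\kappa L^2$ for a large integer constant $\kappa$, and put

$$J_c=\frac1n\sum_{v\in V_c:\ \mathrm{pos}_v(c)>D}\mathrm{pos}_v(c)^{2t}.$$

If $c$ has position $i$, the number $X$ of markers above it satisfies $\Pr[X<t]\le2^t\,\mathbb E2^{-X}\le2^te^{-p(i-1)/(2L)}$. Therefore

$$\mathbb E\sum_cJ_c\le 2^t\sum_{i>D}i^{2t}e^{-p(i-1)/(2L)}\le e^{-p\kappa L/4}\,O(L^{2t+1})\le\frac1{8x}.$$

With probability at least $1/2$ we have $\sum_cJ_c\le1/(4x)$. **Fix such a $Q$.** Through Section 5.3, all probabilities are conditional on it.

Define

$$H_v=\sum_{d\in A_v}h_d,\qquad H=\frac1n\sum_vH_v=\sum_ds_dh_d\ge\frac1x.$$

**Lemma 5.2 (Two lotteries).** Lottery A has expected score $\gtrsim\max(1/x,H/N^2)$. There is $K\lesssim1$ such that, if $\mathrm{OPT}\ge4KN/x$, lottery B has expected score $\gtrsim\mathrm{OPT}\min(1,\mathrm{OPT}/H)$.

*Proof of Theorem 4.1 assuming Lemmas 5.1 and 5.2.* If $\mathrm{OPT}<4KN/x$ or $H\ge N\cdot\mathrm{OPT}$, lottery A earns $\gtrsim\mathrm{OPT}/N$. Otherwise lottery B does. The coin and the conditioning on $Q$ cost a factor of 4. ∎

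### 5.2 Moments of the Estimates

Write $w_{vc}=w_{j_{vc}}(T_{vc})$, and define

$$\Phi_c=\frac1n\sum_{v\in V_c}w_{vc},\qquad \Psi_c=\frac1n\sum_{v\in V_c}\mathrm{pos}_v(c)^{2t}\min(w_{vc},H_v).$$

Splitting at position $D$ gives

$$\Psi_c\le D^{2t}\Phi_c+J_c,\qquad \sum_c\Psi_c\le D^{2t+1}H+\frac1{4x}\lesssim H.\tag{4}$$

**Lemma 5.3.** For every $c$, we have $s_c\le\Phi_c$ and

$$\tfrac12\Phi_c\le\mathbb E\hat s_c\le2t^ts_c+2\Psi_c,\qquad \operatorname{Var}\hat s_c\lesssim\theta\Psi_c.$$

*Proof.* If $c\in A_v$, then $v\in V_c$ and $|T_{vc}|<j_{vc}$, so $w_{vc}=1$.

If $v\in V_c$ and $c\notin A_v$, then $A_v$ contains at least $j_{vc}$ non-markers, all above $c$. Either one of them has weight 1, or all lie in $T_{vc}$. In both cases $w_{vc}\le H_v$. These observations give $s_c\le\Phi_c$ and, with Lemma 5.1(1), the bounds on the mean.

They also give, for $v\in V_c$ and $d\in T_{vc}$,

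$$\min(h_d,w_{vc})\le\min(w_{vc},H_v),\tag{5}$$

since $c\in A_v$ implies $d\in A_v$.

For the variance, reveal the memberships of the non-markers of weight below 1, in order of nonincreasing weight. Let $\Delta_d$ be the change in the conditional mean of $\hat s_c$ when $d$ is revealed. Only voters $v\in V_c$ with $d\in T_{vc}$ contribute. Apply Lemma 5.1(2) with $\eta=h_d$ just before and just after this step:

$$|\Delta_d|\lesssim \frac{h_d^{-\rho}}n\sum_{v:\,d\in T_{vc}}\mathrm{pos}_v(c)^{t-1}\min(h_d,w_{vc}).$$

All these voters lie in $V_d$, so there are at most $n\tau_d$ of them. By Cauchy–Schwarz and (5),

$$\Delta_d^2\lesssim\tau_dh_d^{1-2\rho}\cdot\frac1n\sum_{v:\,d\in T_{vc}}\mathrm{pos}_v(c)^{2t-2}\min(w_{vc},H_v).$$

Because $h_d<1$, we have $h_d\ge N^2k\max(\tau_d,1/M)$. Using $\rho\ge1$ and (3),

$$\tau_dh_d^{1-2\rho}\le\frac1M\Big(\frac x{N^2}\Big)^{2\rho-1}\le e^{2r}\theta.$$

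Finally, $\operatorname{Var}\hat s_c=\sum_d\mathbb E\Delta_d^2$ and $|T_{vc}|<\mathrm{pos}_v(c)$. Summing over $d$ proves the claim. ∎

### 5.3 Proof of Lemma 5.2: The Two Lotteries

**Lottery A.** We have $\sum_c\tau_c\le D+1$, and each candidate lies in $G$ with probability at least $q$. So the expected score is $\gtrsim\Sigma$, where $\Sigma=\sum_cs_c\min(1,k\tau_c)$. By (2), $\Sigma\ge1/(4x)$. By Step 3 of the algorithm, $H\le eN^2(\Sigma+t/x)=O(N^2\Sigma)$.

**Lottery B, Step 1 (Total mass).** The inequality $(y-a)_+\le y^2/(4a)$ and Lemma 5.3 give

$$\mathbb EZ_c\le\Big(\mathbb E\hat s_c-\frac\theta2\Big)_++\frac{\operatorname{Var}\hat s_c}{2\theta}\lesssim\Big(2t^ts_c-\frac\theta2\Big)_++\Psi_c.$$

The first term on the right is nonzero only if $s_c>\theta/(4t^t)$. In that case $h_c\ge1/(4t^t)$, because $\tau_c\ge s_c$ and $N^2k\theta=N^3/x\ge1$. The term is therefore $O(s_ch_c)$. By (4), $\mathbb E\sum_cZ_c\lesssim H$.

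**Step 2 (Mass of strong candidates).** Call $c$ *strong* if $s_c\ge K\theta$ and $J_c\le s_c$. For such $c$, (4) gives $\Psi_c\lesssim\Phi_c$. By Chebyshev's inequality,

$$\Pr[\hat s_c<\Phi_c/4]\lesssim\theta/\Phi_c\le1/K.$$

Choose $8\le K\lesssim1$ so that this probability is at most $1/4$.

The estimate $\hat s_c$ does not depend on the membership of $c$. So with probability at least $3q/4$, both $c\in G$ and $Z_c\ge s_c/8$. By Markov's inequality, $\sum_dZ_d$ exceeds $4/q$ times its mean with probability at most $q/4$. Thus lottery B selects a strong $c$ with probability $\gtrsim\min(1,ks_c/H)$.

**Step 3 (Summing up).** The members of an optimal committee that are not strong have total score at most $KN/x+1/(4x)\le\mathrm{OPT}/2$. Apply (1), with $a=k/H$, to its strong members. ∎

### 5.4 Proof of Lemma 5.1: The Sieve

**Step 1 (An energy identity).** For compactly supported, piecewise continuous $f$ on $[0,\infty)$, define

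$$\mathcal Kf(y)=2\int_0^ye^{u-y}f(u)\,du,\qquad \mathcal A_{\lambda,z}f=\mathbf 1_{[0,\lambda]}\,(f-z\mathcal Kf),$$

$$\mathcal If=\int_0^\infty e^{-y}f(y)\,dy,\qquad \|f\|_a^2=\int_0^\infty e^{-2ay}f(y)^2\,dy.$$

The function $\tilde f=\mathcal Kf$ satisfies $\tilde f'=2f-\tilde f$ and $\tilde f(0)=0$. Hence $f^2-(f-(1+a)\tilde f)^2=(1+a)\tilde f(\tilde f'-a\tilde f)$. For $a\ge0$, integration gives

$$\int_0^\lambda\big[f^2-(f-(1+a)\tilde f)^2\big]e^{-2ay}\,dy=\frac{1+a}2\tilde f(\lambda)^2e^{-2a\lambda}\ge0.$$

We obtain three facts.

- (a) $\mathcal A_{\lambda,1}$ does not increase $\|\cdot\|_0$. Take $a=0$.
- (b) For $0\le z\le1/q$, the operator $\mathcal A_{\lambda,z}$ does not increase $\|\cdot\|_\rho$. Take $a=\rho$ for $z=1/q$, and use convexity in $z$.
- (c) $|\mathcal I\mathcal A_{\lambda,1}f|\le e^{-\lambda}\|f\|_0/\sqrt2$. Indeed, $e^{-y}(f-\tilde f)=\frac12(e^{-y}\tilde f)'$, and $|\tilde f(\lambda)|\le\sqrt2\|f\|_0$ by Cauchy–Schwarz.

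**Step 2 (Detecting the empty set).** Let $f_0(y)=\frac{2}{1-e^{-2}}e^{-y}\mathbf 1_{[0,1]}(y)$. Then $\mathcal If_0=1$ and $\|f_0\|_\rho\le\|f_0\|_0\le2$.

Suppose each candidate $d$ has a threshold $\lambda_d\ge1$. To define $X(U)$, apply $\mathcal A_{\lambda_d,1/q}$ to $f_0$ for each $d\in U$ in order of nondecreasing threshold, and then apply $\mathcal I$. Thus $X(\emptyset)=1$. Every intermediate function is $e^{-y}$ times a piecewise polynomial of degree at most $|U|$, so $X$ is efficiently computable.

Let $T$ be nonempty, with thresholds $\lambda_1\le\dots\le\lambda_\ell$ and membership indicators $\xi_1,\dots,\xi_\ell$. Since the thresholds are nondecreasing, an operator with $z=0$ changes nothing. Therefore

$$X(T\cap G)=\mathcal I\,\mathcal A_{\lambda_\ell,\xi_\ell/q}\cdots\mathcal A_{\lambda_1,\xi_1/q}\,f_0.$$

This is affine in each $\xi_i$, so averaging over $\xi_i$ replaces $\xi_i/q$ by 1. With $\lambda_0=0$, we claim that for $0\le i\le\ell$,

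$$|\mathbb EX|\le\sqrt2e^{-\lambda_\ell},\qquad \big|\mathbb E[X\mid\xi_1,\dots,\xi_i]\big|\le2\sqrt{\lambda_\ell}\,e^{\rho\lambda_i-\lambda_\ell}.\tag{6}$$

The first bound, which also covers $i=0$, follows from (a) and (c). For $i\ge1$, the function reached after $i$ steps is supported on $[0,\lambda_i]$ and has $\rho$-norm at most 2, by (b).

If $i<\ell$, its $0$-norm is thus at most $2e^{\rho\lambda_i}$, and (a) and (c) give the claim. If $i=\ell$, Cauchy–Schwarz gives

$$|X|\le2\Big(\int_0^{\lambda_\ell}e^{2(\rho-1)y}dy\Big)^{1/2}\le2\sqrt{\lambda_\ell}\,e^{(\rho-1)\lambda_\ell}.$$

**Step 3 (The smallest weight).** For $a=0,\dots,L$, let $X_a(U)$ be $X$ applied to $\{d\in U:h_d<e^{-a}\}$, with thresholds

$$\lambda_d=\ln(4L/h_d)-a\in[1,4L].$$

Define $Y_1=\sum_{a=0}^Le^{-a}X_a$, and write $w=w_1(T)=e^{-u}$.

For $a\ge u$ we have $X_a(T\cap G)=1$. These terms sum to a value in $[w,1.6w]$. For $a<u$, the largest threshold is $\ln(4L/w)-a$, so (6) gives $e^{-a}|\mathbb EX_a|\le\sqrt2w/(4L)$. There are at most $L$ such terms, which proves (1) for $j=1$.

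Revealed candidates have thresholds at most $\ln(4L/\eta)$. So (6) also gives

$$\big|\mathbb E[Y_1\mid P\cap G]\big|\le2w+2L\sqrt{4L}\,(4L)^{\rho-1}\eta^{-\rho}w\le(4L)^{\rho+1}\eta^{-\rho}w.$$

This proves (2) when $\eta\ge w$. If $\eta<w$, remove from $P$ the candidates of weight below $w$, none of which is in $T$. Apply the same bound with $w$ in place of $\eta$, and use $w^{1-\rho}\le\eta^{1-\rho}$.

**Step 4 (The $j$th smallest weight).** Define $Y_j(U)=\sum_{W\subseteq U,\,|W|<j}q^{-|W|}Y_1(U\setminus W)$. Then

$$Y_j(T\cap G)=\sum_{W\subseteq T,\ |W|<j}\Big(\prod_{d\in W}\frac{\xi_d}q\Big)\,Y_1\big((T\setminus W)\cap G\big).$$

There are at most $b$ terms. The two factors of each term depend on disjoint sets of indicators, and the first has mean 1 and lies in $[0,q^{1-j}]$. Moreover $\max_Ww_1(T\setminus W)=w_j(T)$. Both properties now follow from the case $j=1$. ∎

## 6 Impossibility Results for Problem 1

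**Theorem 6.1 (Matching impossibility result).** For every score function of fixed depth, $\mathrm{Rec}\lesssim x^{-\alpha(p)}$.

**Theorem 6.2 (Greater depth).** For $t$-approval with $t=L^4\le m$, we have $x^{-1/2}\lesssim\mathrm{Rec}\lesssim x^{-1/2}$ for every $p$.

Both upper bounds hold for the single bias that lists the groups one after another. They are trivial for bounded $x$, so assume that $x$ is large.

### 6.1 Hiding Good Candidates

The *$u$-thinning* of a distribution $\mu$ on the nonnegative integers is the law of $\mathrm{Bin}(j,u)$ with $j\sim\mu$. It replaces the variable $w$ of the generating function by $1-u+uz$.

**Lemma 6.3.** Let $t\lesssim1$, let $2\le N\le2\sqrt x$ be an integer, and put $B=\lfloor x/N\rfloor$. Suppose $\mu_0,\mu_1$ have second moments $\lesssim1$ and satisfy:

1. $\mu_0([0,t-1])=0$ and $\gamma:=\mu_1([0,t-1])\gtrsim N/B$.
2. For every $0<u\le p+1/L$ and every $[0,1]$-valued test $\psi$, we have $\mathbb E_1\psi\le e\,\mathbb E_0\psi+O(1/N)$. Here $\mathbb E_i$ refers to $B$ independent samples from the $u$-thinning of $\mu_i$.

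Then $\mathrm{Rec}\lesssim1/N$ for $t$-approval.

*Proof.* **Construction.** Designate $Nk$ *special* candidates, and call the other $m'\ge m/2$ candidates *fillers*. Each special candidate is independently *good* with probability $1/N$, and *bad* otherwise.

Each special candidate $c$ has $B$ voters. Independently, each of them orders the fillers uniformly at random and draws $j$, from $\mu_1$ if $c$ is good and from $\mu_0$ otherwise. She inserts $c$ after $\min(j,m')$ fillers, and ranks the other special candidates last in a fixed order.

There are $n_0=NkB\le M$ such voters. Copy each $\lfloor n/n_0\rfloor$ or $\lceil n/n_0\rceil$ times, in a fixed pattern, to obtain $n$ voters. Up to constant factors and a common scale, the score of $d$ is then the number $X_d$ of original voters who approve $d$.

**Good candidates are rarely selected.** Fix any rule and a special candidate $c$. Condition on the groups, on the types and voters of the other special candidates, and on how the voters of $c$ order the fillers within each group. None of this depends on the type of $c$. We may assume that $c$ is eligible.

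The rest of the observation consists of $B$ counts: for each voter of $c$, the number of fillers from the group of $c$ that precede $c$. Let $u$ be the fraction of fillers in that group. By Hoeffding's inequality, $u\le p+1/L$ except with probability $O(e^{-x/L^2})=O(1/N)$. If $u=0$, the counts carry no information.

The interleaving of the groups among the fillers is uniform and independent of the within-group orders. Each count is therefore obtained by sampling fillers without replacement. Sampling with replacement gives the $u$-thinning, and the two procedures can be coupled to differ with probability at most $\mathbb Ej^2/m'$. Over $B$ voters, this error is $\lesssim B/m\le1/N$. Condition 2 gives

$$\Pr[c\in S\mid c\text{ good}]\lesssim\Pr[c\in S\mid c\text{ bad}]+\frac1N\le2\Pr[c\in S]+\frac1N.$$

Multiply by $1/N$ and sum over the $Nk$ special candidates. The expected number of good candidates in $S$ is $\lesssim k/N$.

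**Scores.** Bad candidates have score zero. A good candidate has $X_c\sim\mathrm{Bin}(B,\gamma)$, so $\mathbb E(X_c-2\gamma B)_+\le\operatorname{Var}X_c/(4\gamma B)\le1/4$. There are $k$ good candidates in expectation. The special candidates in $S$ thus contribute $\lesssim k\gamma B/N+k$.

For a filler, $X_d$ is dominated by $\mathrm{Bin}(n_0,t/m')$, whose mean is at most $2t$. Put $y=L+4t$. The inequality $(X-y)_+\le e^{-y}(e^X-1)$ gives

$$\sum_{d\text{ filler}}\mathbb E(X_d-y)_+\le e^{-y}\cdot2n_0te^{4t}\le2kt.$$

So the fillers in $S$ contribute at most $ky+2kt\lesssim k$. As $\gamma B\gtrsim N$, the rule earns $\lesssim k\gamma B/N$ in expectation.

On the other hand, split the special candidates into $k$ sets of size $N$, and take a good one from each set that has one. This committee has expected score at least $(1-1/e)k\gamma B$. A guarantee valid for every profile also holds on average over this random profile, so $\mathrm{Rec}\lesssim1/N$. ∎

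### 6.2 Proof of Theorem 6.1

Take $N=\lceil x^{\alpha(p)}\rceil$ and $a=1-1/L$. Set

$$(\varepsilon,\lambda)=\begin{cases}\big(1/L,\ (\ln B)/(2r)\big),&p<1/2,\\ \big(1/(L\sqrt B),\ 0\big),&p\ge1/2.\end{cases}$$

Define

$$P_0(w)=\frac{(1-a)w}{1-aw},\qquad P_1(w)=P_0(w)+\frac{\varepsilon(1-a)}2(1-w)\exp\Big(-\lambda\frac{1+aw}{1-aw}\Big).$$

The exponential has modulus at most 1 on $|w|<1/a$. By Cauchy's estimate, its $j$th coefficient is at most $a^j$ in absolute value. For $j\ge1$, the $j$th coefficient of $P_1-P_0$ is therefore at most $(1-a)a^{j-1}$ in absolute value, which is the coefficient of $P_0$. Also $P_1(0)>0$ and $P_1(1)=1$. So both are probability generating functions, with second moments $O(L^2)$.

Let $\mu_i$ have generating function $w^{t-1}P_i(w)$.

**Condition 1.** We have $P_0(0)=0$ and $\gamma=P_1(0)=B^{-1/(2r)}/(2L^2)$. Since $B=\Theta(x^{2r/(4r-1)})$, it follows that $\gamma B=\Theta(N/L^2)$.

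**Condition 2.** After thinning, the factor $w^{t-1}$ adds the same independent noise under both hypotheses. It can be absorbed into the test, so we compare the thinnings $\nu_0,\nu_1$ of $P_0,P_1$.

Substitute $w=1-u+uz$. Put $u'=1-a(1-u)\le p+2/L$ and $b=au/u'$, so that $1-aw=u'(1-bz)$. Expanding $P_0$ gives

$$\nu_0(i)\ge(1-a)(1-u)b^i.$$

On $|z|<1/b$ we have $|aw|\le1$, and hence $|1-w|\le3$. We also have $\operatorname{Re}\frac1{1-bz}\ge\frac12$, and hence $\operatorname{Re}\frac{1+aw}{1-aw}\ge\frac1{u'}-1$. Cauchy's estimate gives

$$|\nu_1(i)-\nu_0(i)|\le\tfrac32\,\varepsilon(1-a)e^{-\lambda(1/u'-1)}b^i.$$

Since $\lambda\le L$ and $1/u'\ge1/p-O(1/L)$, uniformly in $i$ and $u$,

$$\Big|\frac{\nu_1(i)}{\nu_0(i)}-1\Big|\le\delta,\qquad \delta=O\big(\varepsilon e^{-\lambda(1-p)/p}\big)=O\Big(\frac1{L\sqrt B}\Big).$$

The likelihood ratio of $B$ samples is $\Lambda=\prod_v(1+\delta_v)$, where under $\mathbb E_0$ the $\delta_v$ are independent, centered and bounded by $\delta$. Hoeffding's lemma gives $\mathbb E_0\Lambda^L\le e^{BL^2\delta^2/2}=O(1)$. Splitting according to whether $\Lambda\le e$,

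$$\mathbb E_1\psi\le e\,\mathbb E_0\psi+e^{1-L}\,\mathbb E_0\Lambda^L=e\,\mathbb E_0\psi+O(1/x).$$

Lemma 6.3 completes the proof. ∎

### 6.3 Proof of Theorem 6.2

The lower bound is Proposition 4.2. For the upper bound we use a polynomial supported on squares with a zero of high order at 1, a device known from Littlewood-type problems [BEK99].

Take $N=\lceil\sqrt x\rceil$ and $b=2L$, and let $J+b\sim\mathrm{Bin}(2b,1/2)$. Let $\mu_1$ and $\mu_0$ be the laws of $t-1+J^2$ given that $J$ is even and odd, respectively. Then $\gamma=2\Pr[J=0]\ge2/(2b+1)$, so Condition 1 holds.

The generating functions differ by $w^{t-1}R(w)$, where $R(w)=2\,\mathbb E[(-1)^Jw^{J^2}]$. An alternating binomial sum of order $2b$ annihilates polynomials of degree below $2b$. Hence $R$ has a zero of order at least $b$ at 1. On the unit disk $|R^{(b)}|\le2b^{2b}$, so Taylor's theorem gives $|R(w)|\le2(eb|1-w|)^b$.

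For $w=1-u+uz$ with $|z|=1$, and $\kappa=(1-p)/2$, we have

$$|w|^2=1-\frac{1-u}u|1-w|^2\le e^{-\kappa|1-w|^2}.$$

Maximizing over $|1-w|$ gives, for large $x$,

$$|w^{t-1}R(w)|\le2\Big(\frac{eb^3}{\kappa(t-1)}\Big)^{b/2}\le2e^{-b}\le\frac2{x^2}.$$

This bounds each of the at most $t+b^2$ coefficients of the difference of the thinnings. Their $B$-fold products are therefore at total variation distance at most $B(t+b^2)/x^2=O(1/N)$. Condition 2 holds, and Lemma 6.3 applies. ∎

## 7 Conclusion and Future Work

Random membership and correct within-group comparisons are enough to recover almost the full Borda score. For SNTV and every other score function of fixed depth, they recover a fraction $x^{-\alpha(p)}$ up to polylogarithmic factors, and no more. The exponent is constant for majorities and worsens as a minority shrinks.

We have not optimized the polylogarithmic factors, which grow with $t$ and $1/p$. It remains open at which depth the exponent moves from $\alpha(p)$ to $1/2$. It also remains open how much of the guarantee survives when bias may reorder a group, as in the swapping-based model of [BCH+23].
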